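\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cOb}{\bar{\mathcal{O}}}
\newcommand{\uW}{\underline{W}}
\newcommand{\oW}{\overline{W}}
\newcommand{\uv}{\underline{v}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uF}{\underline{F}}
\newcommand{\oF}{\overline{F}}
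\DeclareMathOperator{\Tr}{Tr}

\title[Comparison for state-constrained jump diffusions]{A Short Proof of the Comparison Principle in the Backward Reachability Approach for Jump Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 45K05, 49L25; Secondary: 93E20}
\keywords{State constraints, jump diffusions, unbounded controls, comparison principle, normalized Bellman equation}

\begin{document}

\begin{abstract}
Moon reduced state-constrained control of a jump diffusion to a nonlocal Hamilton-Jacobi-Bellman (HJB) equation with an auxiliary variable and two unbounded controls. We give a short proof of his comparison principle under the same assumptions: Lipschitz data, nonnegative costs, a compact set of original controls, and continuous sub- and supersolutions that grow at most linearly in the state, uniformly in the auxiliary variable. The unbounded controls cancel in a single inequality. The proof uses Alexandrov's theorem and no result from the theory of viscosity solutions. We also reprove the level-set description of the constrained value, before the terminal time and assuming that the auxiliary problem has optimal controls. Moon's existence statement needs a correction: we show by an example that the auxiliary value function can fail to be a supersolution of the equation as written. We prove that it is the unique continuous solution, in the above growth class, of the normalized equation.
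\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Consider a system in $\R^n$ driven by a Brownian motion $B$ and an independent compensated Poisson measure $\tilde N$,
\begin{equation}\label{sde}
\mathrm{d}x_s=f(s,x_s,u_s)\dd s+\sigma(s,x_s,u_s)\dd B_s+\int_E\chi(s,x_{s-},u_s,e)\tilde N(\mathrm{d}e,\mathrm{d}s),\quad x_t=a,
\end{equation}
with the cost
\[
J(t,a;u)=\E\Bigl[\int_t^T l(s,x_s,u_s)\dd s+m(x_T)\Bigr].
\]
Given a nonempty closed set $\Gamma$, the state-constrained value is
\[
V(t,a)=\inf\{J(t,a;u)\mid x_s\in\Gamma\text{ for all }s\in[t,T],\ \mathbb P\text{-a.s.}\}.
\]
The backward reachability approach adds a scalar state with two unbounded controls $\alpha$ and $\beta$,
\begin{equation}\label{ysde}
\mathrm{d}y_s=-l(s,x_s,u_s)\dd s+\alpha_s^\top\dd B_s+\int_E\beta_s(e)\tilde N(\mathrm{d}e,\mathrm{d}s),\quad y_t=b,
\end{equation}
and a Lipschitz penalty $d\ge0$ whose zero set is $\Gamma$. With $z=(t,a,b)$ and $c=(u,\alpha,\beta)$, the auxiliary problem is
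\begin{equation}\label{Wdef}
W(z)=\inf_c\bar J(z;c),\qquad \bar J(z;c)=\E\Bigl[(m(x_T)-y_T)^++\int_t^Td(x_s)\dd s\Bigr].
\end{equation}

Moon \cite{Moon} studies this problem for Lipschitz data, nonnegative $l$ and $m$, and $u$ in a compact set.\footnote{A journal version appeared as \cite{MoonJ}. All theorem numbers and comments here concern the preprint of June 2020.} His first result is that $V(t,a)=\inf\{b\ge0\mid W(t,a,b)=0\}$, provided that (\ref{Wdef}) has optimal controls. His second is that $W$ is the unique continuous viscosity solution, with boundary conditions at $t=T$ and $b=0$, of
\begin{equation}\label{introHJB}
\sup_c\{-\cL^cW-d\}=0,
\end{equation}
where $\cL^c$ generates $(s,x_s,y_s)$. Most of the work in \cite{Moon} goes into the comparison principle for (\ref{introHJB}), which is Theorem 5.1 there.

Our main result is a short proof of that comparison principle under the same hypotheses (Theorem \ref{T:comp}). As in \cite{Moon}, the functions compared are continuous and grow at most linearly in $a$, uniformly in $b$. We also treat the other two assertions, each of which needs a correction.
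\begin{itemize}
\item The level-set formula holds for $t<T$ (Theorem \ref{T:level}). It fails when $t=T$ and $a\notin\Gamma$.
\item The existence assertion \cite[Theorem 4.1]{Moon} is false as stated, since $W$ need not be a supersolution of (\ref{introHJB}) (Appendix \ref{AppB}). It becomes true when the expression in braces is divided by a weight $\nu(c)\ge1$ measuring the size of $(\alpha,\beta)$ (Theorem \ref{T:exist}).
\end{itemize}
This normalization keeps the same subsolutions and admits more supersolutions. Our comparison proof covers the larger class, so it yields both Moon's comparison principle and a characterization of $W$ (Corollary \ref{C:unique}).

The approach is due, in the Brownian case, to Bokanowski, Picarelli and Zidani \cite{BPZ}, who use the link between control and target problems found by Bouchard and Dang \cite{BD}. Following Bruder \cite{Bruder}, they replace the supremum over $\alpha$ by a largest eigenvalue. They then prove comparison by means of a strict subsolution and the Crandall-Ishii lemma \cite{CIL}; see also \cite{BP}. The proof in \cite[Section 6]{Moon} retains these steps. It adds a splitting of the L\'evy measure and two reformulations of the notion of solution, based on \cite{BI}, and ends with five separate estimates.

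Our strategy is to keep the drift, diffusion and jump terms together. We produce two points at which the sub- and supersolution can be tested directly, so no limit is taken inside the discontinuous Hamiltonian. The control selected by the supersolution is then used for the subsolution as well. Since $\alpha$ and $\beta$ enter (\ref{ysde}) additively, they are absent from the difference of the two sets of coefficients. One application of the maximum principle therefore leaves a single estimate, (\ref{final}), involving only $f,\sigma,\chi,l$ and $d$. Eigenvalues, semijets, matrix inequalities and the splitting of the measure are not needed.

Several ingredients are borrowed. Sup-convolution followed by a linear perturbation is the classical method of \cite{Jensen,JLS}. Della Corte, Fuchs, Kraaij and Nendel \cite{DFKN} use it to construct test functions for nonlocal equations and then apply the maximum principle to a coupled generator. Theirs is the closest method to ours, although their theorem concerns bounded solutions of stationary equations on the whole space, with compact control sets. Normalized Bellman equations go back to Krylov \cite[Chapter 6]{Krylov}, and without jumps our normalization amounts to the eigenvalue form of \cite{BPZ}. A perturbation that is strictly convex in $b$ also appears in \cite{BPZ,Moon}. What we add is a weight suited to the jump control, an approximation of test functions that is uniform relative to this weight (Lemma \ref{L:rough}), and a small shift in $b$ that makes the same jumps admissible at both points.

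Section \ref{S2} lists the assumptions. Section \ref{S3} treats the level-set formula and the basic properties of $W$, and Section \ref{S4} treats existence. The comparison principle is stated in Section \ref{S5} and proved in Section \ref{S6}. That proof depends only on (\ref{rho}), (\ref{chicont}), Section \ref{S41} and Appendix \ref{AppA}.

\section{Notation and Problem Statement}\label{S2}

\subsection{Notation}
The Brownian motion has dimension $r\ge1$. The Poisson measure has intensity $\pi(\mathrm{d}e)\dd s$, where $\pi$ is a $\sigma$-finite L\'evy measure on $E$. The two generate the augmented filtration $(\cF_s)$. We write $G^2$ for $L^2(E,\pi)$, scalar or vector valued, and $|\cdot|$ for the Euclidean and Frobenius norms. Constants $C$ never depend on the control.

For a vector $v$ of any dimension, let $\varrho(v)=\sqrt{1+|v|^2}-1$. Then $|\nabla\varrho|\le1$ and $0\le\nabla^2\varrho\le I$, and for $k\ge1$,
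\begin{equation}\label{rho}
\begin{gathered}
\tfrac13(|v|^2\wedge|v|)\le\varrho(v)\le|v|^2\wedge|v|,\qquad \varrho(kv)\le k^2\varrho(v),\\
\varrho(v+w)\le2\varrho(v)+2\varrho(w),\qquad \varrho(w+v)-\varrho(w)-\langle\nabla\varrho(w),v\rangle\le6\varrho(v).
\end{gathered}
\end{equation}
A function is called twice differentiable at a point if it has a second-order Taylor expansion there.

\subsection{Problem Statement}
A control is a predictable triple $c=(u,\alpha,\beta)$ in which $u$ takes values in a nonempty compact subset $U$ of a Euclidean space and $\E\int_t^T(|\alpha_s|^2+\|\beta_s\|_{G^2}^2)\dd s<\infty$.

\begin{assumption}\label{A}
\begin{enumerate}
\item[(i)] The functions $f,\sigma,l$ are continuous and $\chi$ is measurable. The functions $f,\sigma,l,m,d$ and the $G^2$-valued function $\chi$ are Lipschitz in $x$ with constant $L$, and are bounded in norm by $L(1+|x|)$.
\item[(ii)] We have $l,m,d\ge0$ and $\Gamma=\{d=0\}$.
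\item[(iii)] Either $\pi(E)<\infty$ and $\chi$ is continuous in $(t,x,u)$ for each $e$, or $\chi$ is continuous in $(t,x,u)$ as a map into $G^2$.
\end{enumerate}
\end{assumption}

The first alternative in (iii) gives the setting of \cite{Moon}. The second allows infinite L\'evy measures. In either case,
\begin{equation}\label{chicont}
\sup_{u\in U}\int_E\varrho\bigl(\chi(t,a,u,e)-\chi(t',a',u,e)\bigr)\pi(\mathrm{d}e)\to0
\end{equation}
as $|t-t'|+|a-a'|\to0$ with $a,a'$ bounded. Indeed, by compactness we may let $(t,a,u)$ and $(t',a',u)$ tend to a common limit. In the first case the difference tends to zero pointwise and is bounded in $L^2(\pi)$, so it tends to zero in $L^1(\pi)$. In the second it tends to zero in $L^2(\pi)$.

Sections \ref{S3} and \ref{S4} use three standard facts of stochastic calculus. An \emph{$s$-control} is a control on $[s,T]$ that depends only on the increments of the noise after time $s$.
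\begin{enumerate}
\item[(S1)] Equation (\ref{sde}) has a unique c\`adl\`ag solution $x^{t,a}$. By the inequalities of Doob and Gronwall, $\E\sup_s|x_s^{t,a}|^2\le C(1+|a|^2)$ and, for $t\le t'$ and a common control,
\[
\E\sup_{s\ge t'}|x_s^{t,a}-x_s^{t',a'}|^2\le C\bigl(|a-a'|^2+(1+|a|^2)(t'-t)\bigr).
\]
\item[(S2)] If $t\le s$ and $X\in L^2(\cF_s)$, then $X-\E[X|\cF_t]=\int_t^s\alpha^\top\mathrm{d}B+\int_t^s\int_E\beta\dd\tilde N$ for some admissible $(\alpha,\beta)$ \cite[Section 5.3]{Applebaum}.
\item[(S3)] Fixing the noise up to time $s$ turns a control, almost surely, into an $s$-control. Given $\cF_s$, the state after time $s$ is distributed as the solution started from $(s,x_s,y_s)$ under that $s$-control.
\end{enumerate}
Fact (S3) follows from independence of increments and uniqueness in (S1), because stochastic integrals over $(s,T]$ can be computed with the past held fixed. This is clear for simple integrands and extends by the It\^o isometry. See \cite{CTT} for a detailed discussion in the Brownian case.

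\section{Equivalent Stochastic Target Problem}\label{S3}

\subsection{Characterization of the Backward Reachable Set}
Let $\mathcal R_t^\Gamma$ be the set of $(a,b)$ from which some control achieves, almost surely, both $y_T\ge m(x_T)$ and $x_s\in\Gamma$ for all $s\in[t,T]$. Put $K(t,a;u)=\E\int_t^Td(x_s)\dd s$. The minimization over $(\alpha,\beta)$ can be done explicitly, and it leads to a functional of the kind used in \cite{GPW}.

\begin{lemma}\label{L:formula}
Under Assumption \ref{A}, every control satisfies
\[
\bar J(z;c)\ge(J(t,a;u)-b)^++K(t,a;u).
\]
If $u$ is a $t$-control, equality holds for some $(\alpha,\beta)$. Hence $W(z)$ is the infimum of the right side over $t$-controls $u$.
\end{lemma}
\begin{proof}
Let $X=\int_t^Tl\dd s+m(x_T)$, and let $I$ be the sum of the stochastic integrals in (\ref{ysde}) over $(t,T]$. Then $m(x_T)-y_T=X-I-b$ has mean $J-b$, and Jensen's inequality gives the bound. For a $t$-control we have $\E[X|\cF_t]=J$, so (S2) allows the choice $I=X-J$. By (S3), $t$-controls suffice in (\ref{Wdef}).
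\end{proof}

\begin{theorem}\label{T:level}
Let Assumption \ref{A} hold and let $t<T$. Then $V(t,a)=\inf\{b\ge0\mid(a,b)\in\mathcal R_t^\Gamma\}$. If the infimum in (\ref{Wdef}) is attained for every $(a,b)$, then $\mathcal R_t^\Gamma=\{W(t,\cdot,\cdot)=0\}$, and therefore
\[
V(t,a)=\inf\{b\ge0\mid W(t,a,b)=0\}.
\]
\end{theorem}
\begin{proof}
The paths are right continuous and $x_T=x_{T-}$ almost surely, so the state constraint is equivalent to $K=0$. Thus $(a,b)\in\mathcal R_t^\Gamma$ exactly when $\bar J(z;c)=0$ for some $c$. This proves the second assertion. If some $u$ has $K=0$ and $J\le b$, then by (S3) so does some $t$-control. By Lemma \ref{L:formula}, such a $u$ therefore exists exactly when $(a,b)\in\mathcal R_t^\Gamma$. Since $J\ge0$, the first assertion follows.
\end{proof}

For $a\notin\Gamma$ we have $V(T,a)=\infty$ and $W(T,a,m(a))=0$, so the restriction $t<T$ is necessary.

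\subsection{Properties of $W$}
Let $W_0(t,a)=\inf_u(J+K)(t,a;u)$. Lemma \ref{L:formula}, (S1) and (S3) give
\begin{equation}\label{Wbasic}
\begin{gathered}
W(T,a,b)=(m(a)-b)^+,\qquad W(t,a,b)=W_0(t,a)-b\quad(b\le0),\\
0\le W(t,a,b)\le C(1+|a|)\quad(b\ge0).
\end{gathered}
\end{equation}
By (S1), for each control on $[0,T]$ the function $\bar J(\cdot;c)$ is continuous, $C$-Lipschitz in $a$ and $1$-Lipschitz in $b$. Hence $W$ is upper semicontinuous and has the same Lipschitz bounds. Write $z_s=(s,x_s,y_s)$. We use dynamic programming in the following form.

\begin{proposition}\label{P:dpp}
Under Assumption \ref{A}, the process $Y_s=W(z_s)+\int_t^sd(x_\theta)\dd\theta$ is a submartingale for every initial point and every control.
\end{proposition}
\begin{proof}
By (S3) it suffices to show that $W(z)\le\E Y_s$. Divide a ball $A\subset\R^{n+1}$ into finitely many Borel sets $A_i$ of diameter at most $\epsilon$. For one point of each $A_i$ choose an $\epsilon$-optimal $s$-control. Switch to it at time $s$ if $(x_s,y_s)\in A_i$, and keep the given control if $(x_s,y_s)\notin A$. By (S3) and the Lipschitz bounds,
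\[
W(z)\le\E\bigl[Y_s\mathbf 1_A(x_s,y_s)+Y_T\mathbf 1_{A^c}(x_s,y_s)\bigr]+C\epsilon.
\]
Let $\epsilon\downarrow0$ and $A\uparrow\R^{n+1}$.
\end{proof}

\begin{lemma}\label{L:cont}
Under Assumption \ref{A}, $W$ is convex in $b$, and
\begin{equation}\label{modulus}
|W(z)-W(z')|\le C\bigl(|a-a'|+|b-b'|+(1+|a|)|t-t'|^{1/2}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $t<s$. Since $\E Y_T=\bar J$, Proposition \ref{P:dpp} gives $W(z)=\inf_c\E Y_s$. By (S1) and (S2),
\[
\bigl|W(t,a,b)-\inf_X\E W(s,a,b+X)\bigr|\le C(1+|a|)(s-t)^{1/2},
\]
where $X$ ranges over $L^2(\cF_s)$ subject to $\E[X|\cF_t]=0$. Take $X=h\operatorname{sgn}(B^1_s-B^1_t)$ and let $s\downarrow t$. Upper semicontinuity gives $2W(t,a,b)\le W(t,a,b+h)+W(t,a,b-h)$. Thus $W$ is convex in $b$ for $t<T$, and also for $t=T$ by (\ref{Wbasic}). The infimum above is then attained at $X=0$, which proves (\ref{modulus}).
\end{proof}

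In particular $Y$ is c\`adl\`ag, and for stopping times $\tau\in[t,T]$ optional sampling gives
\begin{equation}\label{dpp}
W(z)\le\E Y_\tau\le\bar J(z;c).
\end{equation}

\section{The Hamilton-Jacobi-Bellman Equation: Existence of a Viscosity Solution}\label{S4}

\subsection{The Equation and Its Normalization}\label{S41}
Let $\Theta=(g,\Sigma,j)$ consist of a vector, a matrix with $r$ columns, and a vector-valued function in $G^2$. In any dimension, define
\begin{align*}
R_\phi(z,v)&=\phi(z+v)-\phi(z)-\langle\nabla\phi(z),v\rangle,\\
\cI[\Theta]\phi(z)&=\langle\nabla\phi(z),g\rangle+\tfrac12\Tr\bigl(\Sigma^\top\nabla^2\phi(z)\Sigma\bigr)+\int_ER_\phi(z,j(e))\pi(\mathrm{d}e).
\end{align*}
This is finite if $\phi$ is continuous, has at most quadratic growth, and is twice differentiable at $z$. At a global maximum of $\phi$ over the whole space, each of the three terms is nonpositive. We call this the \emph{maximum principle}.

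For $c=(u,\alpha,\beta)\in\cC:=U\times\R^r\times G^2$, the generator is $\cL^c\phi(z)=\cI[\Theta^c(z)]\phi(z)$, where
\begin{equation}\label{Theta}
\Theta^c(z)=\left(\begin{bmatrix}1\\f(t,a,u)\\-l(t,a,u)\end{bmatrix},\begin{bmatrix}0\\\sigma(t,a,u)\\\alpha^\top\end{bmatrix},\begin{bmatrix}0\\\chi(t,a,u,\cdot)\\\beta\end{bmatrix}\right).
\end{equation}
It involves only one derivative in $t$.

Let $\cO=[0,T)\times\R^n\times(0,\infty)$. As in \cite{Moon}, solutions and test functions are defined on $\cOb$. For such functions $\cL^c\phi(z)$ makes sense when $c$ belongs to
\[
\cC(b)=\{c\in\cC\mid\beta\ge-b\}.
\]
This condition is left implicit in \cite{Moon}. One may instead allow every $\beta\in G^2$ and continue test functions to $b<0$ with slope $-1$, as (\ref{Wbasic}) suggests. Section \ref{S64} shows that our results also hold under that reading.

The HJB equation of \cite{Moon} is
\begin{equation}\label{HJB}
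\sup_{c\in\cC(b)}\{-\cL^cw(z)-d(a)\}=0,\qquad z\in\cO.
\end{equation}
Its normalized form is
\begin{equation}\label{NHJB}
\cH[w](z):=\sup_{c\in\cC(b)}\frac{-\cL^cw(z)-d(a)}{\nu(c)}=0,\qquad\nu(c):=1+|\alpha|^2+\int_E\varrho(\beta)\dd\pi.
\end{equation}
Both carry the boundary conditions
\begin{equation}\label{BC}
w(T,a,b)=(m(a)-b)^+,\qquad w(t,a,0)=W_0(t,a).
\end{equation}
We use the test functions of \cite{Moon}. They have one continuous derivative in $t$ and three in $(a,b)$, they grow at most quadratically, and the time derivative and the third derivatives are bounded.

\begin{definition}\label{D}
A function $w\in C(\cOb)$ is a viscosity subsolution of (\ref{HJB}), or of (\ref{NHJB}), if (\ref{BC}) holds with $\le$ and the left side of the equation, evaluated on a test function $\phi$, is $\le0$ at every $z\in\cO$ where $w-\phi$ has a global maximum. Supersolutions are defined with $\ge$ and global minima. A solution has both properties.
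\end{definition}

Since $1\le\nu<\infty$, the two equations have the same subsolutions, and \emph{every supersolution of (\ref{HJB}) is a supersolution of (\ref{NHJB})}. Comparing term by term also shows that, for $z\in\cO$ and $c\in\cC(b)$,
\begin{equation}\label{mono}
\phi\le\psi\text{ on }\cOb\text{ and }\phi(z)=\psi(z)\quad\Longrightarrow\quad\cL^c\phi(z)\le\cL^c\psi(z).
\end{equation}
This includes $t=0$, where $\partial_t\phi(z)\le\partial_t\psi(z)$.

Finally, suppose that $\phi(t,a,b)=\phi(t,a,0)-b$ for $b<0$. Given $z\in\cO$ and $c\in\cC$, let $\tilde c=(u,\alpha,\beta\vee(-b))\in\cC(b)$ and $\kappa=\int_E(b+\beta)^-\dd\pi$. Then
\begin{equation}\label{trunc}
\cL^c\phi(z)=\cL^{\tilde c}\phi(z)+(1+\partial_b\phi(z))\kappa,\qquad\nu(c)\le\nu(\tilde c)+\kappa.
\end{equation}
Consequently, if $\cH[\phi](z)<0$ and $\partial_b\phi(z)>-1$, there is $\theta>0$ such that
\begin{equation}\label{allc}
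\cL^c\phi(z)+d(a)\ge\theta\nu(c)\quad\text{for all }c\in\cC.
\end{equation}

\subsection{Existence}

\begin{theorem}\label{T:exist}
Under Assumption \ref{A}, $W$ is a continuous viscosity solution of the normalized equation (\ref{NHJB}).
\end{theorem}

The proof is the usual exit-time argument. The next lemma supplies the uniformity in $c$ that it needs.

\begin{lemma}\label{L:local}
Let Assumption \ref{A} hold. Let $\varphi:[0,T]\times\R^{n+1}\to\R$ obey the bound (\ref{modulus}) and be of class $C^{1,2}$ near $z_0\in\cO$.
\begin{enumerate}
\item[(i)] As $z\to z_0$, $\sup_{c\in\cC}|\cL^c\varphi(z)-\cL^c\varphi(z_0)|/\nu(c)\to0$.
\item[(ii)] Start the state at $z_0$, and let $\tau$ be the first time that $|z_s-z_0|\ge\delta$. For small $\delta>0$ and every control, $\E\varphi(z_\tau)=\varphi(z_0)+\E\int_{t_0}^\tau\cL^{c_s}\varphi(z_s)\dd s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The differential terms change by $o(1)(1+|\alpha|^2)$. For vectors $v,w$ with zero time component and any $\epsilon>0$,
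\begin{align*}
|R_\varphi(z,v)-R_\varphi(z_0,v)|&\le o(1)\varrho(v),\\
|R_\varphi(z_0,v+w)-R_\varphi(z_0,v)|&\le C\bigl(1\wedge(|v|+|w|)\bigr)|w|\le\epsilon\varrho(v)+C_\epsilon\varrho(w).
\end{align*}
These follow from Taylor's formula for small vectors and from (\ref{modulus}) otherwise. Take $v$ and $v+w$ to be the jumps in $\Theta^c(z)$ and $\Theta^c(z_0)$. Then $\int\varrho(v)\dd\pi\le C\nu(c)$, and $\int\varrho(w)\dd\pi\to0$ uniformly in $c$ by (\ref{chicont}).

(ii) Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1\in C^{1,2}$ has compact support and $\varphi_2$ vanishes within distance $2\delta$ of $z_0$. It\^o's formula gives the identity for $\varphi_1$. The variable $\varphi_2(z_\tau)$ is the sum of $\varphi_2(z_s)$ over the jump times $s\le\tau$, and each term is bounded by $C|z_s-z_{s-}|^2$ in absolute value. The compensation formula gives the identity for $\varphi_2$.
\end{proof}

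\begin{proof}[Proof of Theorem \ref{T:exist}]
Continuity and (\ref{BC}) were proved in Section \ref{S3}. Let $W-\phi$ have a global extremum, equal to zero, at $z_0\in\cO$. Choose a smooth cutoff $0\le\zeta\le1$, equal to $1$ near $z_0$ and compactly supported in $\cO$. Set $\varphi=\zeta\phi+(1-\zeta)W$. This function lies between $\phi$ and $W$ on $\cOb$, equals $W_0-b$ for $b\le0$, and satisfies the hypotheses of Lemma \ref{L:local}.

Suppose that $\phi\ge W$ and $\cL^c\phi(z_0)+d(a_0)<0$ for some $c\in\cC(b_0)$. By (\ref{mono}) and Lemma \ref{L:local}(i), $\cL^c\varphi+d<0$ near $z_0$. For the constant control $c$, Lemma \ref{L:local}(ii) gives $\E Y_\tau<W(z_0)$, contrary to (\ref{dpp}). Thus $W$ is a subsolution.

Suppose that $\phi\le W$ and $\cH[\phi](z_0)<0$. Letting $|\alpha|\to\infty$ shows that $\partial_b^2\phi(z_0)>0$. Since $W$ is $1$-Lipschitz in $b$, for small $h>0$ we have
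\[
h\ge\phi(t_0,a_0,b_0-h)-\phi(z_0)>-h\,\partial_b\phi(z_0).
\]
Hence $\partial_b\phi(z_0)>-1$, and by (\ref{mono}) the inequality (\ref{allc}) holds for $\varphi$ at $z_0$. Put $\varphi_\epsilon=\varphi-\epsilon\varrho(\cdot-z_0)$. This changes $\cL^c\varphi(z_0)$ by at most $C\epsilon\nu(c)$. By Lemma \ref{L:local}(i), we can fix $\epsilon,\delta>0$ such that $\cL^c\varphi_\epsilon+d\ge0$ within distance $\delta$ of $z_0$, for all $c\in\cC$. Then (\ref{dpp}) and Lemma \ref{L:local}(ii) give, for every control,
\[
\bar J(z_0;c)\ge\E Y_\tau\ge\E\Bigl[\varphi_\epsilon(z_\tau)+\int_{t_0}^\tau d(x_s)\dd s\Bigr]+\epsilon\varrho(\delta)\ge W(z_0)+\epsilon\varrho(\delta).
\]
This contradicts the definition of $W$.
\end{proof}

\section{Uniqueness of the Viscosity Solution}\label{S5}

\begin{theorem}\label{T:comp}
Let Assumption \ref{A} hold. Let $\uW\in C(\cOb)$ be a viscosity subsolution and $\oW\in C(\cOb)$ a viscosity supersolution of (\ref{HJB}) or, more generally, of (\ref{NHJB}). If $|\uW|+|\oW|\le C(1+|a|)$ on $\cOb$, then $\uW\le\oW$ on $\cOb$.
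\end{theorem}

\begin{corollary}\label{C:unique}
Let Assumption \ref{A} hold. Among continuous functions bounded in absolute value by a multiple of $1+|a|$, the function $W$ is the only viscosity solution of (\ref{NHJB}). Any viscosity solution of (\ref{HJB}) in this class equals $W$.
\end{corollary}
\begin{proof}
By Theorem \ref{T:exist} and (\ref{Wbasic}), $W$ solves (\ref{NHJB}) and lies in this class. Apply Theorem \ref{T:comp} in both directions.
\end{proof}

\begin{remark}
The growth bound is the one that \cite[Lemma 3.3]{Moon} establishes for $W$. It cannot be replaced by $C(1+|a|+b)$. If all the data vanish, then $W=0$, while $-(T-t)\varrho(b)$ is a supersolution because it is strictly concave in $b$ on $\cO$.
\end{remark}

\subsection*{Concluding Remarks}
The proof below uses two features of the unbounded controls. They act independently of the state, and a strictly concave function of $b$ detects their size. The size of $\pi$ near the origin plays no role, and finiteness of $\pi$ enters only as one way of obtaining (\ref{chicont}).

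\section{Proof of Theorem \ref{T:comp}}\label{S6}

By the observation following Definition \ref{D}, it suffices to treat (\ref{NHJB}). The hypotheses of Theorem \ref{T:comp} are in force throughout.

\subsection{Nonsmooth Test Functions}

\begin{lemma}\label{L:rough}
Let $\phi\in C(\cOb)$ have at most quadratic growth and be twice differentiable at $z_0\in\cO$. If $\uW-\phi$ has a global maximum at $z_0$, then $\cH[\phi](z_0)\le0$. If $\oW-\phi$ has a global minimum at $z_0$, then $\cH[\phi](z_0)\ge0$.
\end{lemma}
\begin{proof}
We may assume that the extremum is zero. Replace $\phi$ by $\phi\wedge(\uW+1)$ in the first case and by $\phi\vee(\oW-1)$ in the second. Nothing changes near $z_0$, and by (\ref{mono}) it suffices to treat the new function. Thus we may assume that $|\phi|\le C(1+|a|)$. Let
\[
\omega(z)=|t-t_0|^2+|a-a_0|^2+\varrho(b-b_0),
\]
and note that
\[
\cL^c\omega(z_0)=|\sigma|^2+\|\chi\|_{G^2}^2+\tfrac12|\alpha|^2+\int_E\varrho(\beta)\dd\pi\le C\nu(c).
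\]
Choose $P\in C_c^\infty(\R^{n+2})$ with the same second-order expansion as $\phi$ at $z_0$. The quotient $(\phi-P)/\omega$, set equal to zero at $z_0$, is continuous on $\cOb$ and vanishes at infinity. It is therefore uniformly within $\epsilon$ of some $q\in C_c^\infty(\R^{n+2})$. The functions $\phi_\pm=P+(q\pm\epsilon)\omega$ are test functions, and
\[
\phi-2\epsilon\omega\le\phi_-\le\phi\le\phi_+\le\phi+2\epsilon\omega.
\]
Definition \ref{D} applies to $\phi_+$ in the first case and to $\phi_-$ in the second. By (\ref{mono}),
\[
|\cL^c\phi_\pm(z_0)-\cL^c\phi(z_0)|\le C\epsilon\nu(c)\quad\text{for all }c\in\cC(b_0).
\]
Divide by $\nu(c)$ and let $\epsilon\downarrow0$.
\end{proof}

\subsection{A Lyapunov Function}
Let $\gamma(z)=\ee^{\lambda(T-t)}(1+|a|^2)+b-\ee^{-b}$, so that $\gamma\ge|a|^2+b$ on $\cOb$. For $c\in\cC(b)$,
\begin{align*}
\cL^c\gamma(z)={}&\ee^{\lambda(T-t)}\bigl(-\lambda(1+|a|^2)+2\langle a,f\rangle+|\sigma|^2+\|\chi\|_{G^2}^2\bigr)\\
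&-(1+\ee^{-b})l-\ee^{-b}\Bigl(\tfrac12|\alpha|^2+\int_E(\ee^{-\beta}-1+\beta)\dd\pi\Bigr).
\end{align*}
Fix $\lambda$ so large that the first line is at most $-1$. Since $l\ge0$ and $\ee^{-s}-1+s\ge\frac13(s^2\wedge|s|)$, we obtain
\begin{equation}\label{lyap}
\cL^c\gamma(z)\le-\tfrac13\ee^{-b}\nu(c).
\end{equation}

\subsection{Proof of Theorem \ref{T:comp}}\label{S63}
Suppose that $\uW>\oW$ somewhere. Fix $\eta>0$ so small that $\uv=\uW-\eta\gamma$ and $\ov=\oW+\eta\gamma$ satisfy $M:=\sup_{\cOb}(\uv-\ov)>0$. The growth assumption gives
\begin{equation}\label{coercive}
\uv(z)\le C-\eta|z|,\qquad-\ov(z)\le C-\eta|z|.
\end{equation}
Hence $M$ is attained at some $z^*$. By the boundary inequalities, every maximizer lies in $\cO$.

\medskip
\noindent\emph{Step 1: Choice of the two points.}
For each integer $k\ge1$, use continuity and (\ref{chicont}) to choose $\mu_k\ge k$ such that
\begin{equation}\label{mu}
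|\Delta_tf|+|\Delta_tl|+|\Delta_t\sigma|+\int_E\varrho(\Delta_t\chi)\dd\pi\le k^{-3}
\end{equation}
whenever $|t-t'|\le1/\mu_k$, $|a|\le k$ and $u\in U$. Here $\Delta_t$ is the difference of the values at $(t,a,u)$ and $(t',a,u)$. Let $S(t,a,b)=(\mu_kt,ka,kb)$ and $\iota=(0,0,1)$. For $\xi,\xi'\in\R^{n+2}$, define
\begin{gather*}
\uF(\xi)=\max_{z\in\cOb}\{\uv(z)-|S(z-\xi)|^2\},\qquad\oF(\xi')=\min_{z'\in\cOb}\{\ov(z')+|S(z'-\xi')|^2\},\\
\Psi(\xi,\xi')=\uF(\xi)-\oF(\xi')-\varrho\bigl(S(\xi-\xi')-\iota\bigr).
\end{gather*}
The functions $\uF$ and $-\oF$ become convex when $|S\,\cdot|^2$ is added. They have at most quadratic growth, and by (\ref{coercive}) they are bounded above by $C-\eta|\cdot|$. So Lemma \ref{L:jensen} applies to $\Psi$. It gives a vector $p$ with $|p|\le1/k$ and a global maximum point $(\xi,\xi')$ of $\Psi-\langle p,\cdot\rangle$ at which $\Psi$ is twice differentiable. In particular, $\uF$ is twice differentiable at $\xi$, and $\oF$ at $\xi'$. Let $z=(t,a,b)$ and $z'=(t',a',b')$ attain $\uF(\xi)$ and $\oF(\xi')$. All these points depend on $k$.

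\medskip
\noindent\emph{Step 2: Location of the points.}
The quadruple $(z,z',\xi,\xi')$ maximizes $\uv(z)-\ov(z')-\Pi-\langle p,(\xi,\xi')\rangle$, where
\[
\Pi=|S(z-\xi)|^2+|S(z'-\xi')|^2+\varrho\bigl(S(\xi-\xi')-\iota\bigr).
\]
The competitor $(z^*+\iota/k,\,z^*,\,z^*+\iota/k,\,z^*)$ has $\Pi=0$. Hence, as $k\to\infty$,
\begin{equation}\label{compet}
\uv(z)-\ov(z')-\Pi\ge M-o(1)-(|\xi|+|\xi'|)/k.
\end{equation}
Since $|\xi|+|\xi'|\le|z|+|z'|+2\sqrt\Pi$, (\ref{coercive}) shows that the four points and $\Pi$ stay bounded. Thus $z-z'\to0$, and along a subsequence $z$ and $z'$ have a common limit. By (\ref{compet}), this limit maximizes $\uv-\ov$, and $\Pi\to0$. Therefore $S(z-z')\to\iota$, that is,
\begin{equation}\label{limits}
\mu_k(t-t')\to0,\qquad k(a-a')\to0,\qquad k(b-b')\to1.
\end{equation}
For large $k$ we conclude that $z,z'\in\cO$ and $b>b'$, so that $\cC(b')\subset\cC(b)$.

\medskip
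\noindent\emph{Step 3: The same control at both points.}
Set
\[
\phi=\uF(\cdot+\xi-z)+\eta\gamma,\qquad\phi'=\oF(\cdot+\xi'-z')-\eta\gamma.
\]
We have $\uv(z+h)-|S(z-\xi)|^2\le\uF(\xi+h)$ whenever $z+h\in\cOb$, with equality at $h=0$. So $\uW-\phi$ has a global maximum at $z$. Likewise $\oW-\phi'$ has a global minimum at $z'$. Lemma \ref{L:rough} provides $c\in\cC(b')$ with
\[
\cL^c\phi'(z')+d(a')\le\tfrac\eta3\ee^{-b'}\nu(c).
\]
As $c\in\cC(b)$, the same lemma gives $\cL^c\phi(z)+d(a)\ge0$. Write $\Theta=\Theta^c(z)$ and $\Theta'=\Theta^c(z')$. By (\ref{lyap}) and $\nu\ge1$, these two inequalities imply
\begin{equation}\label{two}
\cI[\Theta']\oF(\xi')+d(a')\le0,\qquad\cI[\Theta]\uF(\xi)+d(a)\ge\tfrac\eta3\ee^{-b}.
\end{equation}

Stack $\Theta$ on top of $\Theta'$ to form a triple on $\R^{n+2}\times\R^{n+2}$, and apply the maximum principle to $\Psi-\langle p,\cdot\rangle$ at $(\xi,\xi')$. The linear term contributes only through the drifts, which are bounded. By the chain rule,
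\begin{equation}\label{couple}
\cI[\Theta]\uF(\xi)-\cI[\Theta']\oF(\xi')\le\bigl(\cI[S(\Theta-\Theta')]\varrho\bigr)\bigl(S(\xi-\xi')-\iota\bigr)+C/k.
\end{equation}
By (\ref{Theta}), \emph{the triple $\Theta-\Theta'$ contains neither $\alpha$ nor $\beta$}. Its time components vanish, so $S$ acts on it as multiplication by $k$. Let $\Delta$ denote the difference of the values at $(t,a,u)$ and $(t',a',u)$. Combining (\ref{two}), (\ref{couple}) and (\ref{rho}), we find for large $k$ that
\begin{equation}\label{final}
\begin{aligned}
\tfrac\eta3\ee^{-b}&\le|\Delta d|+k|\Delta f|+k|\Delta l|+\tfrac12k^2|\Delta\sigma|^2+6\int_E\varrho(k\Delta\chi)\dd\pi+C/k\\
&\le C\bigl(k|a-a'|+k^2|a-a'|^2+1/k\bigr).
\end{aligned}
\end{equation}
In the last step each difference is split into a change of $a$, controlled by the Lipschitz condition, and a change of $t$, controlled by (\ref{mu}). By (\ref{limits}) the right side tends to zero. The left side does not, since $b$ is bounded. This contradiction proves the theorem.\qed

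\subsection{Unrestricted Jump Controls}\label{S64}
Suppose now that the suprema in (\ref{HJB}) and (\ref{NHJB}) run over all of $\cC$, each test function being continued by $\phi(t,a,b)=\phi(t,a,0)-b$ for $b<0$. We check that Theorems \ref{T:exist} and \ref{T:comp} remain true. We may assume that $\pi\ne0$, and we keep the symbol $\cH$ for the supremum over $\cC(b)$.

Enlarging the supremum preserves the supersolution property of $W$. The subsolution property is preserved by (\ref{trunc}), because $\partial_b\phi\ge-1$ wherever $\phi$ touches $W$.

For comparison, a subsolution in the new sense is one in the old sense. Its test functions satisfy $\partial_b\phi\ge-1$ at contact points, as one sees by letting $\kappa\to\infty$ in (\ref{trunc}) with $\tilde c$ fixed. By (\ref{allc}), a supersolution in the new sense satisfies $\cH[\phi]\ge0$ at those contact points where $\partial_b\phi>-1$. Both facts extend to the functions of Lemma \ref{L:rough}, since $\phi_\pm$ and $\phi$ have the same gradient at $z_0$.

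For $0<\delta<1$, the function $(1-\delta)\uW$ is a subsolution, because $d$ and the boundary data are nonnegative. Run Section \ref{S63} with this function in place of $\uW$ and with $\eta<\delta/4$. Then $\partial_b\phi(z)\ge-1+\delta$. The first-order condition at $(\xi,\xi')$ gives $|\nabla\uF(\xi)-\nabla\oF(\xi')|\le2/k$. Since $\partial_b\gamma\le2$, for large $k$ we get
\[
\partial_b\phi'(z')\ge-1+\delta-4\eta-2/k>-1.
\]
Step 3 therefore applies unchanged and yields $(1-\delta)\uW\le\oW$. Let $\delta\downarrow0$.

\appendix

\section{Technical Lemma}\label{AppA}
Alexandrov's theorem states that a convex function on $\R^N$ is twice differentiable almost everywhere \cite[Theorem A.2]{CIL}. We deduce a global form of Jensen's lemma \cite{Jensen}, \cite[Lemma A.3]{CIL}, by the familiar contact-set argument.

\begin{lemma}\label{L:jensen}
Let $\Psi:\R^N\to\R$. Suppose that $\Psi+\Lambda|\cdot|^2$ is convex and $\Psi\le C-\eta|\cdot|$, with $\Lambda,\eta>0$. For every $\delta>0$ there are a vector $p$ with $|p|\le\delta$ and a global maximum point of $\Psi-\langle p,\cdot\rangle$ at which $\Psi$ is twice differentiable.
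\end{lemma}
\begin{proof}
We may take $\delta<\eta$. For each $|p|\le\delta$ choose a maximum point $w_p$, and put $\ell_p(w)=\Psi(w_p)+\langle p,w-w_p\rangle$. Then
\[
\ell_p(w)-\Lambda|w-w_p|^2\le\Psi(w)\le\ell_p(w).
\]
Indeed, convexity gives a lower bound of this form with some slope, and the upper bound forces that slope to be $p$. For $|p|,|q|\le\delta$, the affine function $\ell_p-\ell_q$ is thus nonnegative at $w_q$ and is everywhere at most $\Lambda|w-w_p|^2$. Evaluating it at $w=w_q+(p-q)/(4\Lambda)$ gives
\[
\frac{|p-q|^2}{4\Lambda}\le2\Lambda|w_p-w_q|^2+\frac{|p-q|^2}{8\Lambda},
\]
so $|p-q|\le4\Lambda|w_p-w_q|$. Hence $w_p\mapsto p$ is a Lipschitz map onto a ball, and the points $w_p$ cannot all lie in a null set. Alexandrov's theorem completes the proof.
\end{proof}

\section{Failure of Existence without Normalization}\label{AppB}

\begin{proposition}
For any $\pi$, there are data satisfying Assumption \ref{A} for which $W$ is not a viscosity supersolution of (\ref{HJB}).
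\end{proposition}
\begin{proof}
Take $n=2$, $T=2$, $U=[0,1]$, $\sigma=0$, $\chi=0$, $l=0$, and
\[
f(t,a,u)=((2-t)u,\,u),\qquad m(a)=(4-a_1^2)^+,\qquad d(a)=a_2^+.
\]
For $(t,a)$ near $(1,(1,1))$ and any $b\ge0$, put
\[
h=(2-t)^2/2,\qquad P=4-a_1^2-b,\qquad Q=2a_1+h\ge1.
\]
Let $X=\int_t^2(2-s)u_s\dd s\in[0,h]$. The first coordinate of $x_T$ is $a_1+X$, and $K=(2-t)a_2+\E X$. Since $X^2\le hX$, we have $J-b\ge P-Q\,\E X$. Lemma \ref{L:formula} gives
\begin{equation}\label{lower}
W(t,a,b)\ge(2-t)a_2+P^+/Q.
\end{equation}
At $t=1$ and $a=(1,1)$, the control $u\equiv0$ shows that $W\le1$ for $b=3$. The control $u\equiv1$ shows that $W\le3/2$ for $b=7/4$. By convexity in $b$, $W\le5/4$ at $z_0=(1,(1,1),19/8)$. There $P=5/8$ and $Q=5/2$, so (\ref{lower}) is an equality at $z_0$.

Choose a smooth convex function $q$ that is constant on $(-\infty,-1]$ and satisfies $q(s)=s$ for $s\ge0$. Choose also a smooth cutoff $0\le\zeta(t,a)\le1$ with small support, equal to $1$ near $(1,(1,1))$. Then
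\[
\phi=\zeta\cdot\bigl((2-t)a_2+q(P)/Q\bigr)
\]
is a test function. By (\ref{lower}) and $W\ge0$, we have $\phi\le W$ on $\cOb$, with equality at $z_0$. At that point,
\[
\partial_t\phi=-\tfrac9{10},\qquad\nabla_a\phi=(-1,1),\qquad f=(u,u),\qquad d=1.
\]
The terms of $\cL^c\phi(z_0)$ containing $\alpha$ or $\beta$ are nonnegative, because $\phi$ is convex in $b$. They vanish when $\alpha=0$ and $\beta=0$. Hence
\[
\sup_c\{-\cL^c\phi(z_0)-d(a_0)\}=-\tfrac1{10}<0.
\]
Since $\partial_b\phi(z_0)=-2/5>-1$, (\ref{trunc}) gives the same value under the convention of Section \ref{S64}.
\end{proof}

By Corollary \ref{C:unique}, for these data (\ref{HJB}) has no continuous viscosity solution bounded by a multiple of $1+|a|$.

\end{document}
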